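# A Summation-by-Parts Approach to the Airborne Fraction Estimators: Shortening the Proofs and Weakening the Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CO₂ airborne fraction can be estimated by averaging yearly ratios of atmospheric growth to emissions, or by regressing the first series on the second. Bennedsen, Hillebrand and Koopman show that, when emissions follow a random walk with drift, the regression-based estimator is asymptotically Gaussian at rate $T^{3/2}$, whereas the ratio-based estimator is slower and need not have a Gaussian limit. This note gives a shorter, self-contained proof. The central limit theorem follows from one pathwise inequality, without stochastic integrals, a separate analysis of the random-walk component, or ergodicity. The rate bound for the ratio-based estimator takes one line and holds almost surely. The same summation by parts shows that the error of that estimator, multiplied by $T$, converges almost surely.

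---

The airborne fraction (AF) is the share of anthropogenic CO₂ emissions that the land and ocean sinks do not take up. Bennedsen et al. (2023), hereafter BHK, model it as the constant coefficient in a cointegrating relation between atmospheric growth and emissions. Constancy remains under empirical debate (Vera-Valdés, 2026) and is taken here as an assumption.

The main theoretical result of BHK compares two estimators of this coefficient. Their central limit theorem for the regression-based estimator is obtained by citing the general theory of Park (1992). Their rate bound for the ratio-based estimator is proved directly, by restricting to an event of high probability, splitting the sample, and estimating a variance.

The asymptotic normality of least squares with a drifting integrated regressor goes back to West (1988) and Park and Phillips (1988); see also Hansen (1992b) and the textbook account in Hamilton (1994, Chapters 16–19). The standard argument, which is the simplest I know of, splits the regressor into a linear trend and a random walk. It then has three tasks:

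1. Show that the trend term converges to an integral functional of Brownian motion.
2. Find the law of that functional.
3. Show that the cross term between the random walk and the regression error is negligible.

The third task is the delicate one, because the Cauchy–Schwarz inequality just fails to settle it. It is usually handled through convergence of sample covariances to stochastic integrals, under mixing or linear-process conditions. BHK impose no such conditions, and the resulting bound can be false under their hypotheses (Supplementary Information S2).

The proof below does not split the regressor. It holds the whole regressor fixed on each of finitely many time blocks, and this one approximation does all three tasks. The ingredients are classical. The error bound is the usual one for Riemann–Stieltjes sums, and the passage to the limit is the approximation argument of Billingsley (1968, Theorem 4.2), written out in full. The closest econometric precedent that I recall is Hansen (1992a, Theorem 3.3), where blocking shows that a remainder term is negligible. Applied to the entire sum, blocking also yields the Gaussian limit and its variance.

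## Emissions, drift, and the two estimators

Write $y_t$ for atmospheric growth and $z_t$ for emissions in year $t$. The model of BHK is

$$
y_t=\alpha z_t+u_t,\qquad z_t=z_0+bt+x_t,\qquad x_t=\xi_1+\dots+\xi_t, \tag{1}
$$

with constants $z_0$ and $b\neq0$, and covariance-stationary errors $u_t$ and $\xi_t$. The two error sequences may depend on each other. The ratio-based and regression-based estimators of the AF $\alpha$ are

$$
\hat\alpha_1=\frac1T\sum_{t=1}^T\frac{y_t}{z_t}=\alpha+\frac1T\sum_{t=1}^T\frac{u_t}{z_t},
\qquad
\hat\alpha_2=\frac{\sum_{t=1}^T z_ty_t}{\sum_{t=1}^T z_t^2}=\alpha+\frac{\sum_{t=1}^T z_tu_t}{\sum_{t=1}^T z_t^2}. \tag{2}
$$

Statements about $\hat\alpha_1$ presuppose that it is defined, that is, that $z_t\ne0$ almost surely for each $t\ge1$.

### Large-sample behaviour of the two estimators

Suppose, as BHK do for $\hat\alpha_2$, that $(u_t,\xi_t)$ is stationary and ergodic with mean zero, and that its normalized partial sums converge weakly to a Brownian motion with positive definite covariance. Proposition S1 gives

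$$
T^{3/2}(\hat\alpha_2-\alpha)\xrightarrow{d}N\!\left(0,\,3\omega^2/b^2\right),
$$

where $\omega^2>0$ is the variance at time one of the first coordinate of that Brownian motion.

Suppose instead, as BHK do for $\hat\alpha_1$, that $u_t$ is independent and identically distributed (iid) with mean zero and finite variance, and that $x_t/t\to0$ almost surely. Proposition S2 gives $T^{1-\gamma}(\hat\alpha_1-\alpha)\to0$ almost surely for every $\gamma>0$. It also gives an almost sure finite limit for $T(\hat\alpha_1-\alpha)$. BHK prove the first statement in probability, and derive the rate $T$ itself for $x_t=0$.

Proposition S3 records the failure of moments when a denominator has positive density at zero. Proposition S4 shows that, already for $x_t=0$, the rate $T$ cannot be improved and the limit need not be Gaussian. Each proposition contains the one with the same number in BHK.

## Discussion

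Both estimation errors in (2) are weighted sums of the $u_t$, with weights proportional to $z_t$ or $1/z_t$. Summation by parts bounds such sums path by path through the increments of the weights. The dependence between emissions and errors therefore never has to be analysed.

Table 1 compares the arguments. The simplification concerns the scalar model (1). The theory of Park (1992) also covers multivariate systems and regressors without drift, which the present argument does not.

**Table 1.** *Summary of the proofs.*

| Result | Earlier argument | Argument here |
|---|---|---|
| Gaussian limit of $\hat\alpha_2$ | Brownian functional, its law, and a separate theorem for the cross term | One block approximation |
| Rate $T^{1-\gamma}$ for $\hat\alpha_1$ | High-probability event, sample split, variance bound | One convergent series |
| Rate $T$ for $\hat\alpha_1$ | Variance calculation for $x_t=0$ | Summation by parts, with $x_t$ present |
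| Failure of moments | Divergent integral | Unchanged |
| No central limit theorem for $\hat\alpha_1$ | Limit of third moments | A zero of the characteristic function |

---

# Supplementary Information

## S1 Proofs for the two estimators

Let $y_t$ and $z_t$ satisfy the equations in (1), with $b\ne0$. Each proposition lists all the assumptions it needs on the errors. Put $\Delta z_t=z_t-z_{t-1}=b+\xi_t$ and $S_t=u_1+\dots+u_t$, with $S_0=0$. For any numbers $a_t$ and integers $0\le p<q$, summation by parts gives

$$
\sum_{t=p+1}^{q}a_tu_t=a_q(S_q-S_p)-\sum_{t=p+1}^{q-1}(a_{t+1}-a_t)(S_t-S_p). \tag{S1.1}
$$

**Proposition S1.** *Assume that*

- *(a) $\delta_T:=T^{-1}\max_{1\le t\le T}|z_t-bt|\xrightarrow{p}0$;*
- *(b) $c:=\sup_t\mathbb E|\Delta z_t|<\infty$;*
- *(c) $W_T(r):=T^{-1/2}S_{\lfloor Tr\rfloor}$ converges weakly in $D[0,1]$ to a Brownian motion $W$ with $\operatorname{Var}W(1)=\omega^2>0$.*

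*Then $T^{3/2}(\hat\alpha_2-\alpha)\xrightarrow{d}N(0,3\omega^2/b^2)$.*

*Proof.* The quantity $T^{-3}\sum_{t\le T}z_t^2$ differs from $b^2T^{-3}\sum_{t\le T}t^2$ by at most $\delta_T(2|b|+\delta_T)$, so it tends to $b^2/3$ in probability. By (2) and Slutsky's theorem, it suffices to show that

$$
N_T:=T^{-3/2}\sum_{t=1}^Tz_tu_t\xrightarrow{d}N(0,s^2),\qquad s^2:=b^2\omega^2/3 .
$$

Fix an integer $m\ge1$, let $T\ge m$, and put $t_j=\lfloor jT/m\rfloor$. Replacing $z_t$ by $z_{t_j}$ on each block $t_{j-1}<t\le t_j$ turns $N_T$ into

$$
N_{T,m}:=\sum_{j=1}^m\frac{z_{t_j}}{T}\Big[W_T\big(\tfrac jm\big)-W_T\big(\tfrac{j-1}m\big)\Big].
$$

By (a), the $j$th coefficient tends to $bj/m$ in probability. By (c), the brackets converge jointly to independent $N(0,\omega^2/m)$ variables. Hence, as $T\to\infty$,

$$
N_{T,m}\xrightarrow{d}N(0,s_m^2),\qquad s_m^2:=\frac{b^2\omega^2}{m^3}\sum_{j=1}^mj^2 .
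$$

Let $w_m(f)=\sup_{|r-r'|\le1/m}|f(r)-f(r')|$. For $t$ in the $j$th block, $t/T$ lies in $[(j-1)/m,\,j/m]$, so $|S_t-S_{t_{j-1}}|\le T^{1/2}w_m(W_T)$. Applying (S1.1) with $a_t=z_t$ to each block therefore gives

$$
|N_T-N_{T,m}|\le w_m(W_T)\cdot\frac1T\sum_{t=1}^T|\Delta z_t|. \tag{S1.2}
$$

By (b), the last factor has mean at most $c$. Since $|e^{ia}-e^{ia'}|\le\min(2,|a-a'|)$, it follows for all real $\theta$ and all $\varepsilon>0$ that

$$
\big|\mathbb Ee^{i\theta N_T}-\mathbb Ee^{i\theta N_{T,m}}\big|\le|\theta|c\,\varepsilon+2P\big(w_m(W_T)\ge\varepsilon\big).
$$

The functional $w_m$ is continuous in the uniform norm and $W$ has continuous paths, so (c) gives $w_m(W_T)\xrightarrow{d}w_m(W)$. Thus

$$
\limsup_{T\to\infty}\big|\mathbb Ee^{i\theta N_T}-e^{-\theta^2s^2/2}\big|
\le|\theta|c\,\varepsilon+2P\big(w_m(W)\ge\varepsilon\big)+\big|e^{-\theta^2s_m^2/2}-e^{-\theta^2s^2/2}\big|.
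$$

As $m\to\infty$, $s_m^2\to s^2$, and $w_m(W)\to0$ almost surely by uniform continuity. Letting $m\to\infty$ and then $\varepsilon\to0$ shows that the left side is zero. Lévy's continuity theorem finishes the proof. ∎

**Remark S1.** The hypotheses of BHK imply (a)–(c). The first coordinate of their invariance principle is (c), and positive definiteness gives $\omega^2>0$. The second coordinate gives $\max_{t\le T}|x_t|=O_p(T^{1/2})$, which implies (a). Stationarity of the integrable sequence $\xi_t$ gives (b). Neither ergodicity nor joint convergence of the two coordinates is used.

**Remark S2.** Let $u_t$ be iid with mean zero and variance $\sigma_u^2\in(0,\infty)$, so that $\omega^2=\sigma_u^2$. The mean squared residual equals
$$
T^{-1}\sum_{t=1}^T u_t^2-T^{-1}(\hat\alpha_2-\alpha)^2\sum_{t=1}^T z_t^2=\sigma_u^2+o_p(1).
$$
The ordinary $t$-statistic is therefore asymptotically standard normal.

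For the ratio-based estimator, the random denominators can all be absorbed into one finite random constant. No moment of that constant is needed.

**Proposition S2.** *Assume that $x_t/t\to0$ almost surely.*

- *(i) If $\sup_t\mathbb E|u_t|<\infty$, then $T^{1-\gamma}(\hat\alpha_1-\alpha)\to0$ almost surely for every $\gamma>0$.*
- *(ii) If $u_t$ is iid with mean zero and finite variance, and $\sup_t\mathbb E\xi_t^2<\infty$, then $T(\hat\alpha_1-\alpha)$ converges almost surely to a finite random variable.*

*Proof.* Almost surely, no $z_t$ vanishes and $t/|z_t|\to1/|b|$. Hence $K:=\sup_{t\ge1}t/|z_t|$ is almost surely finite.

(i) By (2), and because $T^{-\gamma/2}\le t^{-\gamma/2}$ for $t\le T$,

$$
T^{1-\gamma}|\hat\alpha_1-\alpha|\le K\,T^{-\gamma/2}\sum_{t=1}^\infty\frac{|u_t|}{t^{1+\gamma/2}} .
$$

The series has finite mean, so it is almost surely finite, and the right side tends to zero.

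(ii) Identity (S1.1) with $a_t=1/z_t$, $p=0$ and $q=T$ reads

$$
T(\hat\alpha_1-\alpha)=\frac{S_T}{z_T}+\sum_{t=1}^{T-1}\frac{S_t\,\Delta z_{t+1}}{z_tz_{t+1}} .
$$

The first term is at most $K|S_T|/T$ in absolute value, and so tends to zero by the strong law of large numbers. The $t$th summand is at most $K^2t^{-2}|S_t\Delta z_{t+1}|$ in absolute value. By Cauchy–Schwarz, $\mathbb E|S_t\Delta z_{t+1}|=O(t^{1/2})$, so $\sum_t t^{-2}|S_t\Delta z_{t+1}|$ has finite mean. The series therefore converges absolutely almost surely. ∎

**Remark S3.** Part (i) contains Proposition S2 of BHK. The moment condition on $\xi_t$ in part (ii) follows from their standing assumption of covariance stationarity.

The next fact is classical. Its proof is the one given by BHK and is included for completeness.

**Proposition S3.** *If $X$ has a density $f$ that is continuous and positive at zero, then $\mathbb E|X|^{-\beta}=\infty$ for every $\beta\ge1$.*

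*Proof.* For some $\varepsilon>0$, $f\ge f(0)/2$ on $[0,\varepsilon]$. Then $\mathbb E|X|^{-\beta}\ge\frac12f(0)\int_0^\varepsilon x^{-\beta}dx=\infty$. ∎

It remains to describe the limit in Proposition S2(ii) when emissions are deterministic.

**Proposition S4.** *Let $x_t=0$, and let $u_t$ be iid with mean zero and variance $\sigma_u^2\in(0,\infty)$. Write $C_T=T(\hat\alpha_1-\alpha)=\sum_{t\le T}u_t/z_t$, and let $C$ be its almost sure limit. Then $C$ is not constant. Moreover:*

- *(i) If $u_t=\pm1$ with equal probabilities, then $C$ is not Gaussian.*
- *(ii) If $u_t$ is Gaussian, then $C_T\sim N(0,\sigma_u^2\sum_{t\le T}z_t^{-2})$ and $C\sim N(0,\sigma_u^2\sum_{t\ge1}z_t^{-2})$.*

*Proof.* Let $\varphi$ be the characteristic function of $u_1$. Since $C-u_1/z_1$ is independent of $u_1$,

$$
|\mathbb Ee^{i\theta C}|\le|\varphi(\theta/z_1)| .
$$

The right side is below one for some $\theta$, because $u_1$ is not constant. Hence $C$ is not constant.

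In case (i), $\varphi=\cos$, so $\mathbb Ee^{i\theta C}$ vanishes at $\theta=\pi z_1/2$. A Gaussian characteristic function has no zeros.

In case (ii), $C_T$ is a sum of independent centred Gaussian variables, and its variance converges because $z_t/t\to b\neq0$. ∎

**Remark S4.** Cramér (1936) proved that if a sum of two independent random variables is Gaussian, then each is Gaussian, possibly degenerate. Applied to $u_1/z_1$ and $C-u_1/z_1$, this extends (i) to every non-Gaussian error law with mean zero and finite variance.

## S2 Size of the cross term

This section is not used in the proofs above. It shows that the textbook estimate $\sum_{t\le T}x_tu_t=O_p(T)$ can fail under the hypotheses of BHK's central limit theorem. An argument resting on that estimate therefore cannot give their theorem at full strength.

Let $e_t$ and $\eta_t$, $t\in\mathbb Z$, be independent standard normal variables. With $h_k=1/(k\log(k+1))$, put

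$$
\xi_t=e_t,\qquad v_t=\sum_{k\ge1}h_k(e_{t-k}-e_{t+k}),\qquad u_t=\eta_t+v_t .
$$

The pair $(u_t,\xi_t)$ is centred and Gaussian. It is stationary and ergodic, being a fixed function of a shifted iid sequence.

A sine series with positive decreasing coefficients $h_k$ converges uniformly if $kh_k\to0$ (Zygmund, 1959, Chapter V, Theorem 1.3). So $g(\lambda)=2\sum_kh_k\sin k\lambda$ is continuous, with $g(0)=0$. The spectral density of $v_t$ is $g^2/2\pi$, and Fejér's theorem gives $\operatorname{Var}(v_1+\dots+v_n)=o(n)$.

By Gaussianity, $\mathbb E(v_1+\dots+v_n)^4=O(n^2)$. The normalized partial-sum process of $v_t$ is therefore tight, by the fourth-moment criterion, and it tends to zero. Donsker's theorem for $(\eta_t,e_t)$ then gives the invariance principle for $(u_t,\xi_t)$, with identity covariance matrix. All the hypotheses of BHK hold.

Now let $Q_T=\sum_{t\le T}x_tu_t$. Since $\mathbb E(x_tu_t)=h_1+\dots+h_{t-1}\sim\log\log t$, the mean satisfies $\mathbb EQ_T\sim T\log\log T$.

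To bound the variance, write $Q_T=X'AX$, where $X=(u_1,\dots,u_T,\xi_1,\dots,\xi_T)'$ and $A$ is symmetric with entries in $\{0,\frac12\}$. Because $g$ is bounded, the covariance matrix $\Sigma$ of $X$ has operator norm bounded uniformly in $T$. Hence

$$
\operatorname{Var}Q_T=2\operatorname{tr}(A\Sigma A\Sigma)\le2\|\Sigma\|^2\operatorname{tr}(A^2)=O(T^2).
$$

By Chebyshev's inequality, $Q_T/(T\log\log T)\xrightarrow{p}1$. The cross term is thus not $O_p(T)$, although Proposition S1 applies.
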